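\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\B}{\mathcal{B}}
\numberwithin{equation}{section}

\title{On the expansions behind volatility tests in McKean--Vlasov models:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heidari and Podolskij measure the fit of a linear volatility model for $N$
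independent McKean--Vlasov diffusions, sampled with mesh $\Delta_n$, by a
statistic built from three estimators. Their main result expands these
estimators to order $N^{-1/2}$ when $N\Delta_n^2\to0$. We give a short,
self-contained proof that treats all three at once. It rests on Taylor's
formula, Burkholder's inequality and an integration by parts against the
empirical distribution function. The proof uses fewer assumptions and bounds
the remainder by $C_p(N^{-1}+\Delta_n)$ in every $L^p$, for all $N$ and $n$.
One of the three leading terms has a misplaced factor in the original
statement. We prove the corrected formula and show by an example that the
correction is necessary.

\medskip\noindent
\textit{Keywords:} Asymptotic linearity, empirical distribution function,
goodness-of-fit testing, high-frequency data, McKean--Vlasov diffusions.

\medskip\noindent
\textit{AMS subject classifications:} 62E20, 62G10, 60F05, 60H10.
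\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A McKean--Vlasov equation describes a typical member of a large population
through coefficients that depend on its state and on its law. Such equations
arise as limits of particle systems \cite{Sz} and underlie mean-field games
and their economic applications \cite{CD}. Their volatility is often specified
parametrically, and one would like to check this choice against data. For
classical diffusions, tests of this kind were developed in \cite{DP,DPV}.
Heidari and Podolskij \cite{HP} carried the $L^2$-distance approach over to the
mean-field setting.

The purpose of this note is to simplify the proof of their main result. The
model is
\begin{equation}\label{model}
dX^i_t=b(X^i_t,\mu_t)\,dt+a(X^i_t,\mu_t)\,dW^i_t,
\qquad i=1,\dots,N,\quad t\in[0,T],
\end{equation}
where $\mu_t$ is the law of $X^i_t$. The initial values are i.i.d., and the
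$W^i$ are independent Brownian motions, independent of the initial values. The
coefficients are real functions on $\R\times\mathcal P_2$, with $\mathcal P_2$
the set of laws on $\R$ having a finite second moment. All particles are
recorded at the times $t_j=j\Delta_n$, where $\Delta_n=T/n$ and $T$ is fixed.

The test statistic of \cite{HP} is a smooth function of three estimators.
Theorems 4.1 and 4.2 there state that each of them is an i.i.d.\ average up to
$o_\P(N^{-1/2})$, provided that $N\to\infty$ and $N\Delta_n^2\to0$. Two errors
must be controlled. The first is due to discrete sampling. In \cite{HP} it is
handled by deriving a semimartingale representation of the volatility from the
Fokker--Planck equation and then invoking estimates from
\cite[Section 8]{BGJPS}. The second arises because the empirical measure is
substituted for $\mu_t$. It is handled by a Hoeffding decomposition,
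leave-one-out empirical measures and a variance computation over four particle
indices. We know of no other proof.

Our argument needs none of these steps. For the first error, averaging over
independent particles already gains a factor $N^{-1/2}$. Hence only the
\emph{mean} of the error has to be of order $\Delta_n$, and a Taylor expansion
over one time step shows that it is. For the second error, we integrate by
parts. Every remainder is then controlled by a product of two factors of order
$N^{-1/2}$, so H\"older's inequality applies and the dependence between the
factors plays no role. The outcome is one non-asymptotic bound for all three
estimators. It also reveals a misplaced factor in \cite[Theorem 4.2]{HP}; see
Remark~\ref{rem:correction}.

The individual devices are classical. Linearising a functional of the empirical
measure goes back to von Mises \cite{vM}, and Boos and Serfling \cite{BS} bound
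the remainder by a norm of the empirical process. For the $L^1$-norm used
here, the rate $N^{-1/2}$ is known from \cite{dBGM}. Weighted empirical
processes are applied to $V$-statistics in \cite{BZ}. The one-step expansion is
Milstein's \cite{Mi}, and the parity argument that goes with it is standard for
power variations \cite{BGJPS}. Among related results, Jourdain and Tse
\cite{JT} treat nonlinear functionals of empirical measures in any dimension by
a martingale decomposition. Podolskij and Wunderlich \cite{PW} study
time-integrated functionals of interacting particles through backward
equations, and control second-order remainders by a squared dual norm. Our
shortcut relies on the particles in \eqref{model} being independent and
real-valued.

Sections~\ref{sec:ass} and~\ref{sec:test} give the hypotheses and the
estimators. The results are stated in Section~\ref{sec:main} and proved in
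Section~\ref{sec:proofs}.

\subsubsection*{Notation}
We write $\|\cdot\|_p$ for the norm of $L^p(\P)$ and $\W_p$ for the Wasserstein
distance of order $p$. Constants $C$, $C_p$ may depend on the model and on the
estimator considered. They never depend on $N$, on $n$, or on running particle,
time and space variables. For a deterministic $\varepsilon\ge0$,
\[
U=\cO(\varepsilon)\qquad\text{means}\qquad
\|U\|_p\le C_p\,\varepsilon\quad\text{for every }p\in[2,\infty).
\]
H\"older's inequality gives
$\cO(\varepsilon)\cO(\varepsilon')=\cO(\varepsilon\varepsilon')$. By the
inequalities of Minkowski and Jensen, such bounds may be summed, integrated and
passed through conditional expectations. We drop the index $i$ when only one
particle is involved.

\section{Assumptions}\label{sec:ass}

Let $a_1,\dots,a_d:\R\times\mathcal P_2\to\R$ be the known functions that
define the volatility model. Throughout, $c$ stands for any one of
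$a,a_1,\dots,a_d$.

\begin{assumption}\label{A1}
All moments of $\mu_0$ are finite.
\end{assumption}

\begin{assumption}\label{A2}
The functions $b$ and $c$ are Lipschitz for the distance
$|x-x'|+\W_2(\mu,\mu')$. Moreover, $c(\cdot,\mu)\in C^2(\R)$ and
$|\partial_{xx}c|\le C$.
\end{assumption}

\begin{assumption}\label{A3}
There is a function $\partial_\mu c(x,y,\mu)$, Lipschitz for the distance
$|x-x'|+|y-y'|+\W_2(\mu,\mu')$, such that
\begin{equation}\label{lfd}
c(x,\nu)-c(x,\mu)=\int_0^1\!\int_\R
\partial_\mu c\big(x,y,\mu+\theta(\nu-\mu)\big)\,(\nu-\mu)(dy)\,d\theta
\end{equation}
for all $x,\mu,\nu$. It is twice differentiable in $y$, and
$Dc:=\partial_y\partial_\mu c$ satisfies
\[
|Dc|+|\partial_yDc|\le C,\qquad
|Dc(x,y,\nu)-Dc(x,y,\mu)|\le C\,\W_1(\nu,\mu).
\]
\end{assumption}

All of these conditions are imposed in \cite{HP}. That paper also assumes a
Gaussian lower bound on an initial density, ellipticity, and a bounded second
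derivative of $b$. We use none of the three.

Under Assumptions~\ref{A1} and~\ref{A2}, equation \eqref{model} has a unique
strong solution with $\E\sup_{t\le T}X_t^2<\infty$ \cite[Theorem 4.21]{CD}.
Thus $X^i$ is adapted to the filtration $(\F^i_t)$ generated by $X^i_0$ and
$W^i$, and the particles are i.i.d. Once $(\mu_t)$ is fixed, \eqref{model} is
an ordinary SDE whose coefficients grow at most linearly, uniformly in $t$.
Such an equation propagates moments \cite[Problem 5.3.15]{KS}, so that
\begin{equation}\label{moments}
X_t=\cO(1),\qquad b(X_t,\mu_t)=\cO(1),\qquad c(X_t,\mu_t)=\cO(1).
\end{equation}

\section{Testing a linear model for the squared volatility}\label{sec:test}

Put $\langle u,v\rangle=\int_0^T\E[(uv)(X_t,\mu_t)]\,dt$, and let $L$ be the
corresponding squared distance from $a^2$ to the span of $a_1^2,\dots,a_d^2$.
The null hypothesis is $H_0:L=0$. With
\[
\Gamma_k=\langle a_k^2,a^2\rangle,\qquad
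\B=\langle a^2,a^2\rangle,\qquad
\Lambda_{k,l}=\langle a_k^2,a_l^2\rangle,
\]
orthogonal projection gives
$L=g(\Gamma,\B,\Lambda):=\B-\Gamma^\top\Lambda^{-1}\Gamma$. As in \cite{HP},
the Gram matrix $\Lambda$ is taken to be invertible wherever $g$ appears. The
test statistic is
$\widehat S^N=g(\widehat\Gamma,\widehat\B,\widehat\Lambda)$.

The three estimators have a common form. Let $r\in\{0,1,2\}$, and let $f$ be a
finite, possibly empty, product of functions among $a,a_1,\dots,a_d$. Write
$\kappa_0=\kappa_1=1$ and $\kappa_2=3$ for the standard Gaussian moments of
order $2r$, and $\mu^N_t=N^{-1}\sum_i\delta_{X^i_t}$. Set
\begin{equation}\label{est}
\widehat\Theta=\frac{\Delta_n}{N}\sum_{j=0}^{n-1}\sum_{i=1}^N
f(X^i_{t_j},\mu^N_{t_j})\,Y^i_j,\qquad
Y^i_j=\frac{(X^i_{t_{j+1}}-X^i_{t_j})^{2r}}{\kappa_r\Delta_n^r},\qquad
\Theta=\langle f,a^{2r}\rangle.
\end{equation}
The estimators $\widehat\Lambda_{k,l}$, $\widehat\Gamma_k$, $\widehat\B$ and
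their targets are obtained for
\begin{equation}\label{cases}
(f,r)=(a_k^2a_l^2,0),\qquad (f,r)=(a_k^2,1),\qquad (f,r)=(1,2),
\end{equation}
respectively.

\begin{remark}
(Range of summation) In \cite{HP} the index $j$ runs from $1$ to $n$, which
requires continuing the solution one step beyond $T$. Each $j$ contributes
$\cO(\Delta_n)$ to \eqref{est}, since both factors in a summand are $\cO(1)$;
see Section~\ref{sec:proofmain}. All results below therefore hold under either
convention.
\end{remark}

\section{Main results}\label{sec:main}

Define $\partial_\mu f$ and $Df=\partial_y\partial_\mu f$ by the product rule,
and put
\begin{align}
\psi_t(y)&=\int_\R a^{2r}(x,\mu_t)\,\partial_\mu f(x,y,\mu_t)\,\mu_t(dx),
\label{psi}\\
H_t(y)&=(a^{2r}f)(y,\mu_t)+\psi_t(y)-\int_\R\psi_t\,d\mu_t,
\qquad Z^i=\int_0^TH_t(X^i_t)\,dt.\label{H}
\end{align}
We write $H^{f,r}_t$ when the pair $(f,r)$ matters. Since $H_t$ grows at most
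polynomially, uniformly in $t$, the i.i.d.\ variables $Z^i$ have moments of all
orders. Their mean is $\Theta$.

\begin{theorem}\label{thm}
Under Assumptions \ref{A1}--\ref{A3}, for all $p\ge2$ and $N,n\ge1$,
\begin{equation}\label{bound}
\Big\|\widehat\Theta-\frac1N\sum_{i=1}^NZ^i\Big\|_p
\le C_p\Big(\frac1N+\Delta_n\Big).
\end{equation}
In particular, if $N\to\infty$ and $N\Delta_n^2\to0$, then
\begin{equation}\label{expansion}
\sqrt N\,(\widehat\Theta-\Theta)
=\frac1{\sqrt N}\sum_{i=1}^N\big(Z^i-\E Z^1\big)+o_\P(1).
\end{equation}
\end{theorem}

Denote $Z^i$ in the three cases \eqref{cases} by $Z^i_{\Lambda,k,l}$, $Z^i_k$
and $Z^i_\B$. The function $h_t(u,v)$ of \cite[(4.1)]{HP} is our $H^{uv,0}_t$,
and $H^{1,2}_t=a^4(\cdot,\mu_t)$. Hence \eqref{expansion} for
$\widehat\Lambda$ is exactly \cite[Theorem 4.1]{HP}. For $\widehat\B$ and
$\widehat\Gamma_k$ it is \cite[Theorem 4.2]{HP}, with $Z^i_k$ corrected as in
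Remark~\ref{rem:correction}.

Collect the targets in $V=(\Gamma,\B,\operatorname{vec}\Lambda)$, the
estimators in $\widehat V$, and the corresponding variables $Z^i$ in
$\mathbf Z^i$. Let $\Sigma$ be the covariance matrix of $\mathbf Z^1$.

\begin{corollary}\label{cor}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $N\to\infty$ with
$N\Delta_n^2\to0$. Then
\begin{itemize}
\item[(i)] $\sqrt N(\widehat V-V)\xrightarrow{\mathcal L}
\mathcal N_{d^2+d+1}(0,\Sigma)$;
\item[(ii)] $\sqrt N(\widehat S^N-L)\xrightarrow{\mathcal L}
\mathcal N(0,\tau^2)$, where $\tau^2=\nabla g(V)^\top\Sigma\,\nabla g(V)$.
\end{itemize}
\end{corollary}

\begin{remark}\label{rem:correction}
(The leading term of $\widehat\Gamma_k$) In place of $Z^i_k$, the statement of
\cite[Theorem 4.2]{HP} has
\[
\widetilde Z^i_k=\int_0^Ta^2(X^i_t,\mu_t)\,H^{a_k^2,0}_t(X^i_t)\,dt,
\]
so the factor $a^2$ stands outside the integral \eqref{psi}. The two formulas
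agree if $a$ does not depend on $x$, or if $a_k$ does not depend on $\mu$. In
general the expansion with $\widetilde Z^i_k$ is false. Take $d=1$, $b=0$,
$\mu_0=\mathcal N(0,1)$ and
\[
a(x,\mu)=(2+\sin x)^{1/2},\qquad
a_1(x,\mu)=\Big(2+\int_\R\sin y\,\mu(dy)\Big)^{1/2}.
\]
All assumptions of \cite{HP} hold, with $\partial_\mu a_1=\sin y/(2a_1)$.
Writing $m_t=\E\sin X_t$, we find
\[
H^{a_1^2,0}_t(y)=2+\sin y,\qquad
H^{a_1^2,1}_t(y)=(2+m_t)^2+2(2+m_t)(\sin y-m_t).
\]
Therefore $U^i:=\widetilde Z^i_1-Z^i_1=\int_0^T(\sin X^i_t-m_t)^2\,dt$. By
bounded convergence, $U^i/T\to\sin^2X^i_0$ in $L^2$ as $T\downarrow0$, so $U^i$
has positive variance for small $T$. For such $T$, the two leading terms differ
by $N^{-1/2}\sum_i(U^i-\E U^i)$. This has a nondegenerate normal limit and is
not $o_\P(1)$.
\end{remark}

\begin{remark}
(The variance under $H_0$) Let $\lambda=\Lambda^{-1}\Gamma$,
$q=\sum_k\lambda_ka_k^2$ and $\rho=a^2-q$. Since
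$\nabla g(V)=(-2\lambda,1,\operatorname{vec}\lambda\lambda^\top)$, formulas
\eqref{psi} and \eqref{H} give
\[
\tau^2=\operatorname{Var}\int_0^T\Big(\rho^2(X_t,\mu_t)
-2\int_\R\rho(x,\mu_t)\,\partial_\mu q(x,X_t,\mu_t)\,\mu_t(dx)\Big)dt.
\]
Under $H_0$ we have $\rho(x,\mu_t)=0$ for $\mu_t(dx)\,dt$-almost all $(x,t)$,
whence $\tau^2=0$. Corollary~\ref{cor}(ii) then says that
$\sqrt N\,\widehat S^N\to0$ in probability. It does not by itself determine the
level of the studentised test proposed in \cite[Section 4.1]{HP}, and we make
no claim about that level.
\end{remark}

\section{Proofs}\label{sec:proofs}

We begin with three standard facts. First, let $p\ge2$, let $(\xi_k)$ be
martingale differences and let $J$ be progressively measurable. The
inequalities of Burkholder \cite{Bu} and Burkholder--Davis--Gundy
\cite[Theorem 3.3.28]{KS}, followed by Minkowski's inequality, give
\begin{equation}\label{burk}
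\Big\|\sum_{k=1}^m\xi_k\Big\|_p\le C_p\sqrt m\,\max_k\|\xi_k\|_p,\qquad
\Big\|\int_s^tJ_v\,dW_v\Big\|_p\le C_p\sqrt{t-s}\sup_{s\le v\le t}\|J_v\|_p.
\end{equation}
In particular, if $U^1,\dots,U^N$ are i.i.d.\ and $\cO(\varepsilon)$, then
\begin{equation}\label{iid}
\frac1N\sum_{i=1}^NU^i=\E U^1+\cO(\varepsilon N^{-1/2}).
\end{equation}
Second, first-order expansions can be multiplied. For a fixed number of factors
with $u_k=\cO(1)$, $v_k=\cO(\varepsilon)$ and $\varepsilon\le C$,
\begin{equation}\label{prod}
\prod_k\big(u_k+v_k+\cO(\varepsilon^2)\big)
=\prod_ku_k+\sum_kv_k\prod_{l\ne k}u_l+\cO(\varepsilon^2).
\end{equation}
Third, the $\W_1$-distance between two laws on $\R$ is the $L^1$-distance
between their distribution functions \cite{Va}.

The theorem follows from two lemmas. One concerns a single particle over a
single time step, and the other concerns all particles at a single time.

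\begin{lemma}\label{lem:time}
Let $0\le s\le t\le T$ and $\delta=t-s$. Then
\begin{itemize}
\item[(i)] $\E[(X_t-X_s)^{2r}\mid\F_s]
=\kappa_r\,a^{2r}(X_s,\mu_s)\,\delta^r+\cO(\delta^{r+1})$;
\item[(ii)] $H_t(X_t)-H_s(X_s)$ is $\cO(\delta^{1/2})$, and its mean is
$\cO(\delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $w=W_t-W_s$ and $\sigma=a(X_s,\mu_s)$. By \eqref{moments} and \eqref{burk},
\begin{equation}\label{holder}
X_t-X_s=\cO(\delta^{1/2}),\qquad
\W_2(\mu_t,\mu_s)\le\|X_t-X_s\|_2\le C\delta^{1/2}.
\end{equation}
The coefficients in \eqref{model} thus vary by $\cO(\delta^{1/2})$ on $[s,t]$,
and \eqref{burk} gives $X_t-X_s=\sigma w+\cO(\delta)$. By Taylor's formula,
uniformly over all $\varphi$ with $|\varphi'|+|\varphi''|\le C$,
\begin{equation}\label{taylor}
\varphi(X_t)-\varphi(X_s)=\varphi'(X_s)\,\sigma w+\cO(\delta).
\end{equation}
Taking expectations yields $|\int\varphi\,d(\mu_t-\mu_s)|\le C\delta$. Applied
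to the integrand in \eqref{lfd}, this shows that
$\sup_x|c(x,\mu_t)-c(x,\mu_s)|\le C\delta$. Together with \eqref{taylor} for
$\varphi=c(\cdot,\mu_s)$, we obtain
\begin{equation}\label{step}
u(X_t,\mu_t)=u(X_s,\mu_s)+\partial_xu(X_s,\mu_s)\,\sigma w+\cO(\delta)
\end{equation}
for $u=c$. By \eqref{prod}, the same holds for $u=a^{2r}f$.

(i) The case $r=0$ is trivial, so let $r\ge1$. Insert \eqref{step} for $u=a$,
at each time $v\in[s,t]$, into the stochastic integral in \eqref{model}. Since
$\int_s^t(W_v-W_s)\,dW_v=(w^2-\delta)/2$, we get
\[
X_t-X_s=\sigma w+Q+\cO(\delta^{3/2}),\qquad
Q=b(X_s,\mu_s)\,\delta+\tfrac12\,\sigma\,\partial_xa(X_s,\mu_s)(w^2-\delta).
\]
As $Q=\cO(\delta)$, the binomial formula gives
\[
(X_t-X_s)^{2r}=(\sigma w)^{2r}+2r(\sigma w)^{2r-1}Q+\cO(\delta^{r+1}).
\]
Given $\F_s$, the variable $w$ is $\mathcal N(0,\delta)$. The first term has
conditional mean $\kappa_r\sigma^{2r}\delta^r$. The second is odd in $w$ and
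has conditional mean zero.

(ii) By \eqref{step}, the increment of $(a^{2r}f)(X_t,\mu_t)$ is
$\cO(\delta^{1/2})$ and has mean $\cO(\delta)$. The rest of $H_t(X_t)$ is the
centred variable $\E[\Phi_t\mid X]-\E\Phi_t$, where $X'$ is an independent copy
of the path $X$ and
\[
\Phi_t=a^{2r}(X'_t,\mu_t)\,\partial_\mu f(X'_t,X_t,\mu_t).
\]
This is a fixed polynomial in Lipschitz functions of $(X'_t,X_t,\mu_t)$. Hence
$\Phi_t-\Phi_s=\cO(\delta^{1/2})$ by \eqref{moments} and \eqref{holder}.
\end{proof}

\begin{lemma}\label{lem:space}
Uniformly in $t\in[0,T]$,
\[
\frac1N\sum_{i=1}^Na^{2r}(X^i_t,\mu_t)\,f(X^i_t,\mu^N_t)
=\frac1N\sum_{i=1}^NH_t(X^i_t)+\cO(N^{-1}).
\]
\end{lemma}

\begin{proof}
We omit $t$ and set $G(y)=(\mu^N-\mu)((y,\infty))$. This is the centred average
of the i.i.d.\ variables $\mathbf 1_{\{X^i>y\}}-\mathbf 1_{\{0>y\}}$, whose
modulus is at most $\mathbf 1_{\{|X^i|\ge|y|\}}\le(1+|X^i|^2)/(1+y^2)$. So
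\eqref{iid} yields
\begin{equation}\label{G}
G(y)=\cO\Big(\frac{N^{-1/2}}{1+y^2}\Big),\qquad
\int_\R|G(y)|\,dy=\cO(N^{-1/2}).
\end{equation}
For $\varphi\in C^1(\R)$ with bounded derivative, integration by parts gives
\begin{equation}\label{ibp}
\int_\R\varphi\,d(\mu^N-\mu)=\int_\R\varphi'(y)\,G(y)\,dy.
\end{equation}
Apply this to the inner integral in \eqref{lfd}. Since
$\W_1(\mu+\theta(\mu^N-\mu),\mu)=\theta\int|G|$, the last condition of
Assumption~\ref{A3} implies
\[
\Big|c(x,\mu^N)-c(x,\mu)-\int_\R Dc(x,y,\mu)\,G(y)\,dy\Big|
\le C\Big(\int_\R|G(y)|\,dy\Big)^2.
\]
This holds pathwise for all $x$, so we may take $x=X^i$. By \eqref{G}, the
right side is $\cO(N^{-1})$ and the integral on the left is $\cO(N^{-1/2})$.
Thus \eqref{prod} gives
\[
f(X^i,\mu^N)=f(X^i,\mu)+\int_\R Df(X^i,y,\mu)\,G(y)\,dy+\cO(N^{-1}).
\]
The left side of the lemma therefore equals
\[
\frac1N\sum_{i=1}^N(a^{2r}f)(X^i,\mu)+\int_\R A(y)\,G(y)\,dy+\cO(N^{-1}),
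\]
where $A(y)=N^{-1}\sum_ia^{2r}(X^i,\mu)\,Df(X^i,y,\mu)$. The summands of $A(y)$
are i.i.d., continuous in $y$, and bounded by a polynomial in $|X^i|$ that does
not depend on $y$. By dominated convergence their mean is $\psi'(y)$, which is
bounded and continuous. By \eqref{iid}, $A(y)=\psi'(y)+\cO(N^{-1/2})$ with
constants independent of $y$. Now \eqref{G} and \eqref{ibp} give
\[
\int_\R AG\,dy=\int_\R\psi'G\,dy+\cO(N^{-1})
=\frac1N\sum_{i=1}^N\psi(X^i)-\int_\R\psi\,d\mu+\cO(N^{-1}).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm}}\label{sec:proofmain}

We have $Y^i_j=\cO(1)$ by \eqref{holder}. Also
$f(X^i_t,\mu^N_t)=\cO(1)$, by linear growth of the factors and
$\W_2^2(\mu^N_t,\delta_0)=N^{-1}\sum_i|X^i_t|^2$. Lemma~\ref{lem:time}(i) gives
\[
Y^i_j=a^{2r}(X^i_{t_j},\mu_{t_j})+\eta^i_j+\cO(\Delta_n),\qquad
\eta^i_j:=Y^i_j-\E[Y^i_j\mid\F^i_{t_j}]=\cO(1).
\]
Order the pairs $(j,i)$ lexicographically. The $nN$ variables
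$f(X^i_{t_j},\mu^N_{t_j})\,\eta^i_j$ are then martingale differences. Indeed,
consider the $\sigma$-field generated by $\F^k_{t_{j+1}}$ for $k<i$ and by
$\F^k_{t_j}$ for $k\ge i$. It determines all earlier variables and the weight
$f(X^i_{t_j},\mu^N_{t_j})$. Conditionally on it, $\eta^i_j$ has mean zero,
because the particles are independent. By \eqref{burk}, these variables
contribute $(\Delta_n/N)\,\cO(\sqrt{nN})=\cO(\sqrt{\Delta_n/N})$ to
$\widehat\Theta$. Applying Lemma~\ref{lem:space} at each $t_j$ to the main
term, we obtain
\[
\widehat\Theta=\frac1N\sum_{i=1}^N(Z^i+R^i)
+\cO\big(\Delta_n+\sqrt{\Delta_n/N}+N^{-1}\big),
\]
where
\[
R^i=\sum_{j=0}^{n-1}\int_{t_j}^{t_{j+1}}
\big(H_{t_j}(X^i_{t_j})-H_t(X^i_t)\big)\,dt.
\]
The $R^i$ are i.i.d. By Lemma~\ref{lem:time}(ii), they are
$\cO(\Delta_n^{1/2})$ and have mean $\cO(\Delta_n)$. Their average is thus
$\cO(\Delta_n+\sqrt{\Delta_n/N})$ by \eqref{iid}. Since
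$2\sqrt{\Delta_n/N}\le\Delta_n+N^{-1}$, this proves \eqref{bound}. Multiplying
by $\sqrt N$ and using $\E Z^1=\Theta$ gives \eqref{expansion}. \qed

\subsection{Proof of Corollary \ref{cor}}

Part (i) follows from \eqref{expansion} and the central limit theorem for the
i.i.d.\ vectors $\mathbf Z^i$. Since $\Lambda$ is invertible, $g$ is smooth
near $V$, and $\widehat S^N=g(\widehat V)$ is defined with probability tending
to one. The delta method gives (ii). \qed

\end{document}
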